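\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\def\bZ{\mathbb Z}
\def\bR{\mathbb R}
\def\bP{\mathbb P}
\def\bE{\mathbb E}
\def\cH{\mathcal H}
\def\al{\alpha}
\def\be{\beta}
\def\ep{\epsilon}
\def\lm{\lambda}
\DeclareMathOperator\tr{tr}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Hadamard matrices and R\'enyi entropy over adder MAC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that $h$ users of the adder multiple-access channel draw their inputs independently from one distribution on $\{0,1\}^n$. The uniform distribution maximizes the R\'enyi entropy of order $2$ of the output. Gu showed, for two users, that this fails at every order $\al>2$ for suitable $n$. We ask what replaces the uniform distribution, and whether the gain over it survives as $h\to\infty$. We prove the following.
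\begin{enumerate}
\item For fixed $n$ and $2<\al<\infty$, the largest gain multiplied by $h$ converges. The limit is at most $\frac{\al-2}{12\al}n(n-1)$ nats, with equality if and only if there is a Hadamard matrix of order $n+1$. In that case every limit of optimal inputs is uniform on the rows of such a matrix, normalized and with its constant column deleted.
\item For fixed $2<\al\le\infty$, the largest gain per coordinate tends to zero if and only if $n=o(h)$.
\item For all sufficiently large $h$, and some list size $g$ depending only on $h$, the optimal sum rate of $B_h[g]$-codes exceeds that of $B_h$-codes by more than $1/8$ bit.
\end{enumerate}
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
\subsection{Overview}
In the adder multiple-access channel (MAC), $h$ users send binary words and the receiver sees their sum over $\bZ$. A common codebook is a $B_h[g]$-code if every output comes from at most $g$ multisets of $h$ codewords. It is a $B_h$-code if $g=1$.

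Random coding with a common codebook leads to the sum $X^{(h)}$ of $h$ independent copies of a random block $X\in\{0,1\}^n$, and to its R\'enyi entropies $H_\al(X^{(h)})$. If $X$ is uniform, the coordinates of $X^{(h)}$ are independent with binomial law $B(h,\frac12)$. So the largest gain from changing the distribution is
\[
\Delta_\al(n,h)=\max_X H_\al(X^{(h)})-nH_\al(B(h,\tfrac12)).
\]
All logarithms in this paper are natural.

Polyanskiy proved that $\Delta_2(n,h)=0$ \cite[Proposition 3.8]{Gu18}. This is why no choice of distribution improves the random coding bound for $B_h$-codes in \cite{Gu18}. In contrast, Gu \cite[Proposition 5.6]{Gu18} proved that for each $2<\al<\infty$ there is an $n$ with $\Delta_\al(n,2)>0$. His proof is an infinitesimal perturbation, and it identifies neither the optimal input nor the size of the gain. Since the output is nearly Gaussian when $h$ is large, one might expect the effect to disappear with many users.

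We therefore ask: \emph{what is the optimal input above order two when there are many users, and does its advantage survive?} Put $c_\al=\frac{\al-2}{12\al}$ and $c_\infty=\frac1{12}$. Our results are as follows.
\begin{enumerate}
\item For fixed $n$ and $2<\al<\infty$, we have $h\Delta_\al(n,h)\to c_\al T_n$, where $T_n$ is the largest skewness of $n$ pairwise independent uniform signs. Moreover $T_n\le n(n-1)$, with equality exactly when there is a Hadamard matrix of order $n+1$. In that case every limit of optimal inputs comes from such a matrix (Theorem \ref{ThmFixed}).
\item For $2<\al<\infty$, we have $\Delta_\al(n,h)=O_\al(n^2/h)$ for all $n$ and $h$ (Theorem \ref{ThmUpper}). Noisy Hadamard inputs attain this order when $n$ is a small constant multiple of $h$. For $2<\al\le\infty$, the gain per coordinate vanishes exactly when $n=o(h)$ (Theorem \ref{ThmLinear}).
\item Let $R_h[g]$ be the optimal rate of $B_h[g]$-codes, and let $R_h^*=R_h[1]$. For all large $h$ and some $g=g(h)$,
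\[
hR_h[g]\ge\tfrac12\log\tfrac{\pi h}2+0.088,
\quad\text{whereas}\quad
hR_h^*\le\tfrac12\log\tfrac{\pi h}2+O(h^{-1/2})
\]
(Theorems \ref{ThmList} and \ref{ThmUnique}). Note that $0.088>\frac18\log2$.
\end{enumerate}
We do not determine the asymptotics of $\Delta_\al(n,h)$ when $n\to\infty$ with $n=o(h)$, nor the exact gain when $n$ is proportional to $h$. In the third result the threshold on $h$ is not made explicit, and $g$ is large.

\subsection{Related work}
Ajjanagadde and Polyanskiy \cite{AP15} conjectured that uniform inputs are optimal at orders $\al\le1$, for two users with possibly different distributions. Gu \cite[Conjecture 5.4]{Gu18} conjectured that $\Delta_\al(n,h)=0$ for $\al\le2$. We work in the complementary range.

The closest analytic result is the expansion of R\'enyi entropy in the one-dimensional central limit theorem by Bobkov and Marsiglietti \cite{BM19}, recalled in \eqref{EqBM}. The coefficient $c_\al$, and its change of sign at $\al=2$, appear there. That expansion concerns one fixed distribution whose sums have densities. Our optimal inputs vary with $h$ and can approach a distribution on a proper sublattice, and in Sections \ref{SecUpper} and \ref{SecLinear} the dimension grows.

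Gaitan and Madrid \cite{GM25} determine the optimal input for $n=1$ and $\al=\infty$. Their Theorem 2.2 states that the optimum tensorizes, which would give $\Delta_\infty(n,h)=O(n/h)$, contrary to our results. The tensorization step moves a maximum inside a sum, and the statement already fails for $h=2$ and $n=3$. Indeed, if $X$ is uniform on $\{000,100,010,001,111\}$, the largest atom of $X^{(2)}$ is $2/25$, which is below the stated bound $(4/9)^3$.

Random coding for $B_h$-codes is due to D'yachkov and Rykov \cite{DR81} and to Poltyrev; see \cite{Gu18}, which extends it to $B_h[g]$-codes with uniform inputs. Upper bounds are surveyed in \cite[Section 5]{Dya14}. The best earlier one that we know for large even $h$ bounds $hR_h^*$ by the harmonic mean of the Shannon entropies of $B(h,\frac12)$ and $B(\frac h2,\frac12)$ \cite[Theorem 14]{GPM21}. That mean equals $\frac12\log\frac{\pi h}2+\frac12-\frac14\log2+o(1)$. Theorem \ref{ThmUnique} removes the constant $\frac12-\frac14\log 2\approx0.327$.

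\section{Preliminaries}
\subsection{Definitions}
From now on the input alphabet is $\{\pm1\}$. This changes neither the entropies nor the $B_h[g]$-property. Thus $X^{(h)}$ takes values in $(h+2\bZ)^n$. The rate $R_h[g]$ is the upper limit, as $n\to\infty$, of $\frac1n\log|\mathcal C|$ for a largest $B_h[g]$-code $\mathcal C\subseteq\{\pm1\}^n$.

\begin{defn}
For $1<\al\le\infty$ put $\be=1-1/\al$. If $S$ has mass function $p$, then $H_\al(S)=-\be^{-1}\log\|p\|_{\ell^\al}$. If $S$ has density $f$, then $\cH_\al(S)=-\be^{-1}\log\|f\|_{L^\al}$.
\end{defn}

\begin{defn}
A random vector $X\in\{\pm1\}^n$ is \emph{isotropic} if $\bE X=0$ and $\bE XX^t=I$. Its \emph{skewness}, in the sense of Mardia \cite{Mar70}, is
\[
T(X)=\sum_{1\le i,j,k\le n}(\bE X_iX_jX_k)^2.
\]
Let $T_n$ be the maximum of $T(X)$ over isotropic $X\in\{\pm1\}^n$.
\end{defn}

\begin{defn}
A Hadamard matrix is a square $\pm1$ matrix with orthogonal rows. After changing signs of rows, a Hadamard matrix of order $N=n+1$ has rows $(1,x_1),\ldots,(1,x_N)$. The uniform distribution on $x_1,\ldots,x_N$ is a \emph{Hadamard distribution}. Multiplying its coordinates by independent signs of mean $\rho\in(0,1)$ gives a \emph{$\rho$-noisy Hadamard distribution}.
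\end{defn}

Paley \cite{Pal33} constructed a Hadamard matrix of order $q+1$ for every prime $q\equiv3\pmod4$. By the prime number theorem in progressions, there are therefore Hadamard matrices of order $(1-o(1))y$ as $y\to\infty$.

\subsection{Basic estimates}
We write $G$ for a standard Gaussian variable or vector, independent of everything else. With $G$ one-dimensional, put
\[
\Phi_\al(h)=\cH_\al(G)+\frac12\log\frac h4=\frac12\log\frac{\pi h}2+\frac{\log\al}{2(\al-1)},
\]
where the last term is $0$ for $\al=\infty$. For fixed $\al$, Stirling's formula gives
\begin{equation}\label{EqBin}
H_\al(B(h,\tfrac12))=\Phi_\al(h)+O(1/h).
\end{equation}

Product distributions show that $\Delta_\al(n,h)$ is superadditive in $n$. It is nonnegative, so it is also nondecreasing in $n$. For $\al\ge2$, the inequality $H_\al\le H_2$ and Polyanskiy's theorem give $\Delta_\al(n,h)=O(n)$ uniformly in $h$.

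Our upper bounds on entropy come from H\"older's inequality. If $S$ takes values in a countable set $L$ and $w:L\to\bR$ satisfies $\bE w(S)>0$, then
\begin{equation}\label{EqHolder}
H_\al(S)\le\log\sum_{s\in L}|w(s)|^{1/\be}-\frac1\be\log\bE w(S).
\end{equation}

\section{An upper bound for all block lengths}\label{SecUpper}
\begin{thm}\label{ThmUpper}
Fix $2<\al<\infty$. There is a constant $C$ such that $\Delta_\al(n,h)\le Cn^2/h$ for all $n,h\ge1$. For fixed $n$, every limit of maximizers as $h\to\infty$ is isotropic.
\end{thm}

We will apply \eqref{EqHolder} with a Gaussian $w$. The expectation $\bE w(S)$ is then typically exponentially small in $n$, so we need a multiplicative estimate.

\begin{lemma}\label{LemmaLaplace}
Fix $\theta>0$. Let $Y\in\bR^n$ be finitely supported, with $\bE Y=0$, $|Y|^2\le4n$ and covariance $\Gamma\preceq I$. For $h\ge n$,
\[
-\log\bE\exp\Big(-\frac{\theta|Y^{(h)}|^2}{2h}\Big)\le\frac12\log\det(I+\theta\Gamma)+O_\theta(n^2/h).
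\]
\end{lemma}

The proof steers the sum towards the origin one summand at a time. It is a discrete form of the stochastic control approach to entropy; compare \cite{Leh13,EMZ20}.

\begin{proof}
Let $\mu$ be the law of $Y$, and write $\mu(f)=\int f\,d\mu$. Put
\[
\ep=n/h,\qquad b=h/\theta,\qquad A_k=(bI+(h-k)\Gamma)^{-1}\quad(1\le k\le h),
\]
so that $\|A_k\|\le1/b$. Let $\tau(x)$ be the point of $[-\frac14,\frac14]$ nearest to $x$.

We define dependent vectors $Y_1,\ldots,Y_h$ and a martingale $M_k$, starting from $M_0=0$. Given the first $k-1$ steps, define functions on the support of $\mu$ by
\[
W_k(y)=\langle M_{k-1},y\rangle,\qquad r_k=W_k-\tau(W_k),\qquad u_k=\tau(W_k)-\mu(\tau(W_k)).
\]
Then $|u_k|\le\frac12$, $\mu(u_k)=0$ and $u_k=W_k-r_k+\mu(r_k)$. Draw $Y_k$ from $(1-u_k)\mu$. Its conditional mean is
\[
-\Gamma M_{k-1}+e_k,\qquad\text{where } e_k=\int r_k(y)\,y\,d\mu(y).
\]
Let $D_k$ be $Y_k$ minus this mean, and set $M_k=M_{k-1}+A_kD_k$. Below, $\bE$ refers to this process, and $S=Y_1+\cdots+Y_h$. By the Gibbs variational inequality and the chain rule for relative entropy, the left side of the lemma is at most
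\begin{equation}\label{EqGibbs}
\frac{\bE|S|^2}{2b}+\sum_{k=1}^h\bE\,\mu\big((1-u_k)\log(1-u_k)\big).
\end{equation}

\emph{Step 1: absolute moments.} Fix $y$ in the support of $\mu$. All bounds will be uniform in $y$ and $k$. We have $W_k(y)=\sum_{j<k}\delta_j$, with martingale differences $\delta_j=\langle D_j,A_jy\rangle$. They satisfy $|\delta_j|\le8n/b=O(\ep)$. Put $K_j(z)=\langle z,A_jy\rangle^2$. Since $\Gamma\preceq I$,
\[
\mu(K_j)\le|A_jy|^2=O(\ep/h).
\]
The conditional variance $v_j$ of $\delta_j$ is at most $\frac32\mu(K_j)$. For $2\le p\le6$, the Burkholder--Rosenthal inequality \cite{Bur73} gives
\[
\bE|W_k(y)|^p\le C_p\,\bE\Big[\Big(\sum_jv_j\Big)^{p/2}+\max_j|\delta_j|^p\Big]=O(\ep^{p/2}).
\]
Using $|\tau(W_k)|\le|W_k|$ and $|r_k|\le16|W_k|^3$, we obtain
\begin{equation}\label{EqMom}
\bE u_k(y)^4=O(\ep^2),\qquad \bE r_k(y)^2+\bE(u_k(y)-W_k(y))^2=O(\ep^3).
\end{equation}
In particular $\bE u_k(y)=O(\ep^{3/2})$, because $\bE W_k(y)=0$.

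\emph{Step 2: cancellation in the third moment.} By the martingale property,
\[
\bE W_k(y)^3=\sum_{j<k}\big(\bE\delta_j^3+3\,\bE[W_j(y)v_j]\big).
\]
Step 1 gives $\bE|\delta_j|^3=O(\ep^2/h)$. Also
\[
v_j=\mu(K_j)-\mu(K_ju_j)-\Big(\int\langle z,A_jy\rangle u_j(z)\,d\mu(z)\Big)^2,
\]
so $|v_j-\mu(K_j)|\le\frac32\mu(K_j|u_j|)$. The number $\mu(K_j)$ is not random, and $\bE W_j(y)=0$. Hence
\[
|\bE[W_j(y)v_j]|\le\frac32\int K_j(z)\,\bE|W_j(y)u_j(z)|\,d\mu(z)=O(\ep^2/h).
\]
Therefore $\bE W_k(y)^3=O(\ep^2)$. By \eqref{EqMom} and Cauchy--Schwarz, $\bE u_k(y)^3=O(\ep^2)$ too.

\emph{Step 3: the two costs.} For $|u|\le\frac12$ we have
\[
(1-u)\log(1-u)=-u+\tfrac12u^2+\tfrac16u^3+O(u^4).
\]
Since $\mu(u_k^2)\le\mu(W_k^2)$, the $k$-th term of the sum in \eqref{EqGibbs} is at most $\frac12\bE M_{k-1}^t\Gamma M_{k-1}+O(\ep^2)$. Next,
\[
S=\sum_k\big(I-(h-k)\Gamma A_k\big)D_k+\sum_ke_k=bM_h+\sum_ke_k.
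\]
We have $\bE|bM_h|^2\le4nh=4h^2\ep$. Since $\Gamma\preceq I$, we also have $|e_k|^2\le\mu(r_k^2)$, so $\bE|\sum_ke_k|^2=O(h^2\ep^3)$. Thus
\[
\frac{\bE|S|^2}{2b}\le\frac b2\bE|M_h|^2+O(h\ep^2).
\]
Finally, orthogonality of martingale differences gives
\begin{align*}
b\,\bE|M_h|^2+\sum_k\bE M_{k-1}^t\Gamma M_{k-1}
&=\sum_k\bE D_k^tA_kD_k\\
&\le\sum_k\int y^tA_ky\,(1-\bE u_k(y))\,d\mu(y)\\
&=\sum_k\tr(A_k\Gamma)+O(h\ep^{5/2}).
\end{align*}
Each eigenvalue $\gamma$ of $\Gamma$ contributes $\sum_{l=0}^{h-1}\frac\gamma{b+l\gamma}\le\frac1b+\log(1+\theta\gamma)$ to the last sum. As $h\ep^2=n^2/h$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmUpper}]
Since $\Delta_\al=O(n)$, we may assume $n\le h$. Let $X$ have mean $m$ and covariance $\Sigma$, with eigenvalues $\sigma_i$. Then $\sum_i\sigma_i=n-|m|^2\le n$. Let $V$ have the same eigenvectors as $\Sigma$, with eigenvalues $\max(\sigma_i,1)$. The vector $Y=V^{-1/2}(X-m)$ satisfies the hypotheses of Lemma \ref{LemmaLaplace}, and its covariance has eigenvalues $\min(\sigma_i,1)$. Take
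\[
w(s)=\exp\Big(-\frac{\al-1}{2h}|V^{-1/2}(s-hm)|^2\Big).
\]
By Poisson summation and $V\succeq I$,
\[
\sum_{s\in(h+2\bZ)^n}w(s)^{1/\be}\le\Big(\frac{\pi h}{2\al}\Big)^{n/2}(\det V)^{1/2}\Big(\sum_{k\in\bZ}e^{-\pi^2hk^2/(2\al)}\Big)^n.
\]
Now \eqref{EqHolder} and the lemma with $\theta=\al-1$ give
\[
H_\al(X^{(h)})\le n\Phi_\al(h)+\sum_i\psi(\sigma_i)+O(n^2/h),
\]
where $\psi(\sigma)=\frac12\log\sigma$ for $\sigma\ge1$, and $\psi(\sigma)=\frac1{2\be}\log(1+\be(\sigma-1))$ for $0\le\sigma\le1$.

We have $\psi(\sigma)\le(\sigma-1)/2$, with equality only at $\sigma=1$. Hence $\sum_i\psi(\sigma_i)\le0$, with equality only if $\Sigma=I$. Together with \eqref{EqBin}, this proves the bound. A maximizer satisfies $\sum_i\psi(\sigma_i)\ge-O(n^2/h)$. So for fixed $n$, every limit of maximizers has $\Sigma=I$, and therefore $m=0$.
\end{proof}

\section{Fixed block length}
\begin{thm}\label{ThmFixed}
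Fix $n\ge1$ and $2<\al<\infty$.
\begin{enumerate}
\item We have $\lim_{h\to\infty}h\Delta_\al(n,h)=c_\al T_n$. Every limit $X$ of maximizers is isotropic and has $T(X)=T_n$.
\item Every isotropic $X$ has $T(X)\le n(n-1)$. Equality holds if and only if $X$ has a Hadamard distribution.
\end{enumerate}
\end{thm}

For $n\ge3$, sums of Hadamard inputs lie in a coset of a proper sublattice of $2\bZ^n$. The local limit theorem is therefore not uniform near the distributions that matter, and for the upper bound we use a smooth test function instead.

\begin{lemma}\label{LemmaEdge}
Fix $n$ and $2<\al<\infty$. Suppose that the random vectors $X_h\in\{\pm1\}^n$ converge in law to an isotropic $X$ along a sequence $h\to\infty$. Then
\[
H_\al(X_h^{(h)})\le n\Phi_\al(h)+\frac1h\Big(\frac{\be n}4+c_\al T(X)\Big)+o(1/h).
\]
Equality holds if $X_h=X$ for all $h$ and $X$ has full support.
\end{lemma}
\begin{proof}
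Let $\Sigma_h$ be the covariance of $X_h$. Put $Y=\Sigma_h^{-1/2}(X_h-\bE X_h)$ and $Z=Y^{(h)}/\sqrt h$. Then $Z$ lies in a translate $L$ of $2h^{-1/2}\Sigma_h^{-1/2}\bZ^n$. This lattice has covolume $v\ge(4/h)^{n/2}$, because $\det\Sigma_h\le1$.

Let $\varphi$ be the standard Gaussian density on $\bR^n$, and let $\kappa_j(t)$ be the $j$-th cumulant of $\langle t,Y\rangle$. Define polynomials $q_1$ (odd) and $q_2$ (even) by
\[
\widehat{\varphi q_1}(t)=-\frac i6\kappa_3(t)e^{-|t|^2/2},\qquad
\widehat{\varphi q_2}(t)=\Big(\frac{\kappa_4(t)}{24}-\frac{\kappa_3(t)^2}{72}\Big)e^{-|t|^2/2},
\]
where $\hat f(t)=\int e^{i\langle t,z\rangle}f(z)\,dz$. Put $f=\varphi\cdot(1+h^{-1/2}q_1+h^{-1}q_2)$. Since $Y$ is bounded uniformly in $h$, the usual Taylor expansion of the characteristic function \cite[Section 9]{BR76} gives
\begin{equation}\label{EqChar}
|\bE e^{i\langle t,Z\rangle}-\hat f(t)|\le Ch^{-3/2}e^{-|t|^2/8}\qquad(|t|\le c\sqrt h),
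\end{equation}
with $C,c>0$ independent of $h$.

Put $J=\int\varphi^\al$, $Q_1=J^{-1}\int\varphi^\al q_1^2$ and $Q_2=J^{-1}\int\varphi^\al q_2$. Take
\[
w=\varphi^{\al-1}\cdot\big(1+(\al-1)h^{-1/2}q_1\big).
\]
Its Fourier transform is a Gaussian times a polynomial with bounded coefficients. Frequencies $|t|>c\sqrt h$ are thus negligible in Parseval's identity, and \eqref{EqChar} gives
\[
\bE w(Z)=\int wf+O(h^{-3/2})=J\Big(1+\frac{Q_2+(\al-1)Q_1}h+O(h^{-3/2})\Big).
\]
For fixed $p\ge1$ and all real $x$,
\begin{equation}\label{EqTaylor}
|1+x|^p=1+px+\tbinom p2x^2+O(|x|^3+|x|^{p+3}).
\end{equation}
By Poisson summation, $v\sum_LP\varphi^\al=\int P\varphi^\al+O(h^{-2})$ for polynomials $P$ of bounded degree and coefficients. Taking $p=1/\be$, we get
\[
v\sum_L|w|^{1/\be}=J\Big(1+\frac{\al Q_1}{2h}+O(h^{-3/2})\Big).
\]
So \eqref{EqHolder} yields
\begin{equation}\label{EqExp}
H_\al(Z)\le-\log v-\frac{\log J}{\al-1}-\frac1h\Big(\frac{Q_2}\be+\frac{\al Q_1}2\Big)+O(h^{-3/2}).
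\end{equation}
The first two terms add up to at most $n\Phi_\al(h)$, with equality if $\Sigma_h=I$.

The numbers $Q_1,Q_2$ converge to their values for $Y=X$, which we now compute. Since $X_i^2=1$ and $\bE X=0$, the polynomial
\[
\kappa_3(t)=6\sum_{i<j<k}(\bE X_iX_jX_k)\,t_it_jt_k
\]
is multilinear. Hence $q_1=\kappa_3/6$ and $\bE\kappa_3(G)^2=6T(X)$. Also
\[
\bE\kappa_4(G)=3\bE|X|^4-3\bE|G|^4=-6n.
\]
The density $\varphi^\al/J$ is that of $G/\sqrt\al$, so $Q_1=T(X)/(6\al^3)$. Parseval's identity for $\varphi^{\al-1}$ and $\varphi q_2$ gives
\[
Q_2=\bE\Big[\frac{\kappa_4(\sqrt\be G)}{24}-\frac{\kappa_3(\sqrt\be G)^2}{72}\Big]=-\frac{\be^2n}4-\frac{\be^3T(X)}{12}.
\]
As $(\be^2-\al^{-2})/12=c_\al$, the inequality follows.

Now let $X_h=X$ have full support. Its characteristic function has modulus less than $1$ on $[-\frac\pi2,\frac\pi2]^n\setminus\{0\}$. By Fourier inversion and \eqref{EqChar}, the function $\tilde f(z)=\bP(Z=z)/v$ equals $f(z)+O(h^{-3/2})$ uniformly on $L$. Both $v\sum_L\tilde f^{\al-1}$ and $v\sum_L|f|^{\al-1}$ are bounded, since $\al>2$. The mean value theorem and \eqref{EqTaylor} give
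\[
v\sum_L\tilde f^\al=v\sum_L|f|^\al+O(h^{-3/2})=J\Big(1+\frac{\al Q_2+\binom\al2Q_1}h+O(h^{-3/2})\Big).
\]
This is equality in \eqref{EqExp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmFixed}]
(1) The uniform distribution has skewness $0$, so Lemma \ref{LemmaEdge} gives
\[
nH_\al(B(h,\tfrac12))=n\Phi_\al(h)+\frac{\be n}{4h}+o(1/h).
\]
Mix a distribution attaining $T_n$ with the uniform distribution, giving the latter weight $\eta>0$. The mixture is isotropic, has full support, and has skewness $(1-\eta)^2T_n$. Applying the lemma and letting $\eta\to0$, we get $\liminf h\Delta_\al(n,h)\ge c_\al T_n$.

Conversely, every sequence of maximizers with $h\to\infty$ has a convergent subsequence. Its limit $X$ is isotropic by Theorem \ref{ThmUpper}. Along this subsequence the lemma gives $\limsup h\Delta_\al(n,h)\le c_\al T(X)\le c_\al T_n$. Both claims follow.

(2) The coordinates $X_1,\ldots,X_n$ are orthonormal functions on the support of $X$. By Bessel's inequality, $\sum_k(\bE X_iX_jX_k)^2\le1$ for $i\ne j$. For $i=j$ the sum is $0$. So $T(X)\le n(n-1)$, with equality exactly when every $X_iX_j$ with $i\ne j$ is a linear combination of the $X_k$.

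Suppose that equality holds. Then the span of $1,X_1,\ldots,X_n$ is an algebra which separates the points of the support. It therefore contains all functions on the support, so the support has $n+1$ points. The matrix with rows $\sqrt{\bP(X=x)}\,(1,x)$ is square with orthonormal columns, so its rows are orthonormal too. Hence $\bP(X=x)=1/(n+1)$, and the vectors $(1,x)$ form a Hadamard matrix.

Conversely, for a Hadamard distribution $1,X_1,\ldots,X_n$ is an orthonormal basis, and $X_iX_j$ is orthogonal to $1$ for $i\ne j$. So equality holds.
\end{proof}

\begin{rmk}
Appending an independent uniform sign shows that $T_n$ is nondecreasing. Paley's matrices then give $T_n=(1-o(1))n^2$. The Hadamard conjecture is equivalent to the statement that $h\Delta_3(n,h)\to n(n-1)/36$ for every $n\equiv3\pmod4$.
\end{rmk}

\section{Block length proportional to the number of users}\label{SecLinear}
For fixed $n$ the gain tends to zero. In this section we show that it survives when $n$ grows linearly with $h$.

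\begin{thm}\label{ThmLinear}
Fix $2<\al\le\infty$.
\begin{enumerate}
\item We have $\displaystyle\liminf_{x\to0^+}\ \liminf_{h\to\infty}\frac{\Delta_\al(\lfloor xh\rfloor,h)}{x^2h}\ge c_\al$.
\item For any sequence of positive integers $n_h$, we have $\Delta_\al(n_h,h)/n_h\to0$ if and only if $n_h/h\to0$.
\end{enumerate}
\end{thm}

\subsection{Noisy Hadamard inputs}
In the Hadamard basis, the output records how many users chose each row. This reduces the problem to one dimension. Let $P_\nu$ be a Poisson variable with mean $\nu$. For $0<\rho<1$ and $\lm,\nu>0$, put $\sigma=\sqrt{1-\rho^2}$ and
\[
F_\al(\rho,\lm,\nu)=\cH_\al\Big(\frac{\rho P_\nu}{\sqrt\lm}+\sigma G\Big)-\cH_\al(G)-\frac1\be\Big(\lm\log\frac\lm\nu-\lm+\nu\Big).
\]
This function is continuous in $\lm$, by dominated convergence and the continuity of translates of a Gaussian density in $L^\al$.

\begin{prop}\label{PropNoisy}
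Fix $2<\al\le\infty$ and $\rho,\lm,\nu$ as above. Let $X\in\{\pm1\}^n$ have a $\rho$-noisy Hadamard distribution. If $h\to\infty$ and $h/n\to\lm$, then
\[
\frac1nH_\al(X^{(h)})\ge\Phi_\al(h)+F_\al(\rho,\lm,\nu)-o(1).
\]
\end{prop}
\begin{proof}
Put $N=n+1$. Let $\omega_j$ be the number of users who choose the row $x_j$, and put $m=\sum_j\omega_jx_j$. Given $\omega$, the coordinates of $X^{(h)}$ are independent. The $i$-th one is a sum of $h$ independent signs with means $\pm\rho$. It has mean $\rho m_i$ and variance $\sigma^2h$, and its mass function $K(\cdot,m_i)$ depends only on $m_i$.

\emph{Step 1: replacing the noise by Gaussian noise.} For a possible value $a$ of $m_i$, let $f_a$ be the density of $\rho a+\sigma\sqrt h\,G$. We claim that, uniformly in $a$ and in $s\in h+2\bZ$ with $|s-\rho a|\le\sqrt h\log h$,
\[
K(s,a)=(2+o(1))f_a(s)=(1+o(1))\int_{s-1}^{s+1}f_a.
\]
To see this, tilt the signs exponentially with parameter $t=(s-\rho a)/(\sigma^2h)$. The logarithmic moment generating function of their sum is $t\rho a+t^2\sigma^2h/2+o(1)$. The tilted sum has mean $s+O(\log^2h)$ and variance $(1+o(1))\sigma^2h$. A sum of independent Bernoulli variables with variance $V$ has point probabilities within $O(1/V)$ of the matching normal density, with an absolute constant (see \cite{Pit97}). So the tilted sum equals $s$ with probability $(2+o(1))(2\pi\sigma^2h)^{-1/2}$. Undoing the tilt proves the claim.

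For all other $s$, Hoeffding's inequality gives $K(s,a)\le e^{-(\log h)^2/2}$. Also $K(s,a)=0$ for $|s|>h$. Hence for large $h$ we have $K(\cdot,a)\le\mathcal Af_a$ for every $a$, where
\[
(\mathcal Af)(s)=(1+\eta_h)\int_{s-1}^{s+1}f+h^{-2}\,\mathbf 1_{|s|\le h}\int_{-2h}^{2h}f
\]
for some $\eta_h\to0$. By H\"older's inequality, $\mathcal A:L^\al(\bR)\to\ell^\al(h+2\bZ)$ has norm at most $(1+\eta_h)2^\be+4/h$. Applying it one coordinate at a time shows that $\|\mathcal A^{\otimes n}\|\le\|\mathcal A\|^n$.

Averaging over $\omega$, we see that the mass function of $X^{(h)}$ is at most the image under $\mathcal A^{\otimes n}$ of the density of $\rho m+\sigma\sqrt h\,G$. Therefore
\begin{equation}\label{EqCont}
H_\al(X^{(h)})\ge\cH_\al\Big(\frac{\rho m}{\sqrt h}+\sigma G\Big)+\frac n2\log\frac h4-o(n).
\end{equation}

\emph{Step 2: rotation.} Put $\lm_h=h/N$. The orthogonal matrix with columns $N^{-1/2}(1,x_j)$ maps $\omega/\sqrt{\lm_h}$ to $(h,m)/\sqrt h$, whose first coordinate is constant. So the differential entropy in \eqref{EqCont} equals
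\[
\cH_\al\big(\rho\omega/\sqrt{\lm_h}+\sigma G\big)+O(1),
\]
where $G$ is now $N$-dimensional.

\emph{Step 3: removing the dependence.} For any $\nu$, the vector $\omega$ has the law of $N$ independent copies of $P_\nu$ conditioned to have sum $h$. The conditioning event has probability
\[
q=e^{-N\nu}\frac{(N\nu)^h}{h!}=\exp\Big(-N\Big(\lm\log\frac\lm\nu-\lm+\nu\Big)+o(N)\Big).
\]
Thus the density of $\rho\omega/\sqrt{\lm_h}+\sigma G$ is at most $q^{-1}$ times a product density. Its entropy is at least
\[
N\cH_\al\big(\rho P_\nu/\sqrt{\lm_h}+\sigma G\big)+\be^{-1}\log q.
\]
Substituting in \eqref{EqCont} and using continuity in $\lm$ completes the proof.
\end{proof}

To evaluate $F_\al$ we use the following result of Bobkov and Marsiglietti \cite[Theorem 1.2 and Section 10 of the arXiv version]{BM19}. Let $U$ be a real variable with mean $0$, variance $1$, finite moments of all orders and an integrable characteristic function. Let $\gamma_3,\gamma_4$ be its third and fourth cumulants. For $1<\al\le\infty$ and integers $\nu\to\infty$,
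\begin{equation}\label{EqBM}
\cH_\al(U^{(\nu)}/\sqrt\nu)=\cH_\al(G)+\frac1\nu\Big(c_\al\gamma_3^2-\frac\be8\gamma_4\Big)+o(1/\nu).
\end{equation}
Choosing $\nu$ slightly larger than $\lm$ will cancel the term with $\gamma_4$.

\begin{proof}[Proof of Theorem \ref{ThmLinear}]
(1) Fix $0<r<1$, and let $U=r(P_1-1)+\sqrt{1-r^2}\,G$. Then $\gamma_3=r^3$ and $\gamma_4=r^4$. Given a small $x>0$, put
\[
\nu=\lceil1/x\rceil+1,\qquad\lm=\nu-\frac{\be r^2}2,\qquad\xi=\Big(1-\frac{\be r^4}{2\nu}\Big)^{-1/2},\qquad\rho^2=\frac{\xi^2r^2\lm}\nu.
\]
Then $\sigma^2=\xi^2(1-r^2)$, so $\rho P_\nu/\sqrt\lm+\sigma G$ has the law of a translate of $\xi U^{(\nu)}/\sqrt\nu$. We have
\[
\log\xi=\frac{\be r^4}{4\nu}+O(\nu^{-2}),\qquad
\frac1\be\Big(\lm\log\frac\lm\nu-\lm+\nu\Big)=\frac{\be r^4}{8\nu}+O(\nu^{-2}).
\]
So \eqref{EqBM} gives $F_\al(\rho,\lm,\nu)=(c_\al r^6+o(1))/\nu$ as $x\to0$.

For fixed $x$, choose Hadamard matrices of order $n+1\sim h/\lm$. Since $\lm>1/x$, we have $n\le\lfloor xh\rfloor$ for large $h$. Monotonicity in $n$, Proposition \ref{PropNoisy} and \eqref{EqBin} give
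\[
\liminf_{h\to\infty}\frac{\Delta_\al(\lfloor xh\rfloor,h)}h\ge\frac{F_\al(\rho,\lm,\nu)}\lm=(c_\al r^6+o(1))x^2.
\]
Let $x\to0$ and then $r\to1$.

(2) Suppose $n_h/h\to0$. For finite $\al$, apply Theorem \ref{ThmUpper}. For $\al=\infty$, take any finite $\al'>2$. The inequality $H_\infty\le H_{\al'}$ and \eqref{EqBin} give
\[
\frac{\Delta_\infty(n_h,h)}{n_h}\le\frac{\Delta_{\al'}(n_h,h)}{n_h}+\frac{\log\al'}{2(\al'-1)}+o(1).
\]
Let $h\to\infty$ and then $\al'\to\infty$.

If $n_h/h\not\to0$, then for every small enough $x>0$ we have $n_h\ge xh$ along a subsequence. There superadditivity gives
\[
\frac{\Delta_\al(n_h,h)}{n_h}\ge\frac{\Delta_\al(\lfloor xh\rfloor,h)}{2\lfloor xh\rfloor}.
\]
By (1), the right side has positive lower limit when $x$ is small.
\end{proof}

\subsection{An explicit gain in min-entropy}
A good choice at $\al=\infty$ is a Hadamard matrix of order about $2h$, with about $7.7\%$ of the signs flipped.

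\begin{lemma}\label{LemmaNum}
We have $F_\infty(\sqrt{5/7},\frac12,1)>0.0882$.
\end{lemma}
\begin{proof}
The density of $\sqrt{10/7}\,P_1+\sqrt{2/7}\,G$ at the point $\sqrt{10/7}\,z$ is
\[
\frac{\sqrt{7/2}}{e\sqrt{2\pi}}\,\Theta(z),\qquad\text{where }\Theta(z)=\sum_{k\ge0}\frac{e^{-5(z-k)^2/2}}{k!}.
\]
Hence $F_\infty(\sqrt{5/7},\frac12,1)=\frac12-\frac12\log\frac74-\log\max\Theta$.

Let $k_0$ be an integer nearest to $z$, and put $d=|z-k_0|$. By Poisson summation,
\begin{align*}
\sum_{k\in\bZ}e^{-5(z-k)^2/2}&=\sqrt{2\pi/5}\,\sum_{l\in\bZ}e^{-2\pi^2l^2/5}\cos(2\pi ld)\\
&\le1.1211+0.0433\cos(2\pi d).
\end{align*}
In $\Theta$, all integers $k$ have weight at most $1$, and only $0$ and $1$ have weight above $\frac12$. So one of $k_0\pm1$ has weight at most $\frac12$, and
\[
\Theta(z)\le1.1211+0.0433\cos(2\pi d)-\tfrac12e^{-5(1+d)^2/2}.
\]
Bounding each term by monotonicity on $[0,0.1]$, $[0.1,0.18]$ and $[0.18,0.5]$ gives $\Theta\le1.141$. Finally, $\frac12-\frac12\log\frac74-\log1.141>0.0882$.
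\end{proof}

\section{List decoding versus unique decoding}
\subsection{Random coding for $B_h[g]$-codes}
\begin{thm}\label{ThmList}
For every sufficiently large $h$ there is a $g$ such that
\[
hR_h[g]\ge\frac12\log\frac{\pi h}2+0.088.
\]
\end{thm}

We first convert min-entropy into codes. The sunflower argument is standard in additive number theory; see Erd\H os and Tetali \cite{ET90}. In this section $X_1,X_2,\ldots$ denote independent copies of $X$.

\begin{lemma}\label{LemmaCode}
Let $X\in\{\pm1\}^n$ be random, and let $0<R<R'$. Suppose that
\begin{equation}\label{EqCond}
H_\infty(a_1X_1+\cdots+a_dX_d)\ge dnR'
\end{equation}
for all $d\ge1$ and all positive integers $a_1,\ldots,a_d$ with sum at most $h$. Then $R_h[g]\ge R$ for some $g$.
\end{lemma}
\begin{proof}
Fix an integer $L$ with $LR<(L-1)R'$. Choose $t=\lceil e^{\ell nR}\rceil$ independent words $v_1,\ldots,v_t$, each made of $\ell$ independent copies of $X$. A \emph{violation} consists of a vector $(a_1,\ldots,a_d)$ as above and $L$ pairwise disjoint $d$-tuples $(j_1,\ldots,j_d)$ of distinct indices, all with the same value of $\sum_ia_iv_{j_i}$. For each coefficient vector, the expected number of violations is at most $t^{dL}e^{-(L-1)d\ell nR'}$. This tends to $0$ as $\ell\to\infty$, so for large $\ell$ we can fix words with no violation. The case $d=1$ shows that at least $t/L$ of them are distinct.

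Put $L'=2^hL$ and $g=2^hh\cdot h!\,(L')^h$. Suppose that more than $g$ multisets of $h$ indices have the same sum. A given support carries at most $2^h$ multisets. So we can select more than $h!\,(L')^h$ of the multisets with distinct supports of one size.

The sunflower lemma \cite{ER60} says that among more than $k!\,(L'-1)^k$ sets of size $k$, there are $L'$ whose pairwise intersections all equal one set, the kernel. Apply it to the supports. List each of the $L'$ supports with the kernel first, in a fixed order. There are at most $2^h$ possible lists of multiplicities, so $L$ of the multisets have the same list. Cancelling the kernel gives a violation, which is a contradiction. Thus the distinct words form a $B_h[g]$-code.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmList}]
Let $X$ have a $\sqrt{5/7}$-noisy Hadamard distribution with $n\sim2h$. Define $R'$ by $hR'=\frac12\log\frac{\pi h}2+0.0881$. It suffices to check \eqref{EqCond} for large $h$.

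By Lemma \ref{LemmaNum} and continuity, we can fix $0<\delta<\frac14$ with
\[
F_\infty(\sqrt{5/7},\tfrac12-\delta,1)+\tfrac12\log(1-2\delta)>0.0881.
\]
Put $k=\lfloor(1-2\delta)h\rfloor$. Proposition \ref{PropNoisy}, applied with $k$ users, gives $H_\infty(X^{(k)})\ge hnR'$ for large $h$.

Put $d_0=(1-\delta)h$. If $d\ge d_0$, then at least $2d-h\ge k$ of the $a_i$ equal $1$. Adding an independent variable does not decrease min-entropy, so \eqref{EqCond} holds.

If $d<d_0$, the noise alone is enough. Condition on the rows chosen. The coordinates of $\sum_ia_iX_i$ are then independent, and the characteristic function of each noisy sign has modulus $\chi(t)=(1-\frac27\sin^2t)^{1/2}$. As in \cite[Lemmas 2.11 and 2.12]{Gu18}, Fourier inversion and H\"older's inequality bound every point probability of one coordinate by
\[
\int\prod_i\chi(a_it)\le\int\chi^d\le\Big(\int\chi^{d_0}\Big)^{d/d_0}\le(Ch^{-1/2})^{d/d_0}.
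\]
Here the integrals are averages over $[-\pi,\pi]$, and $C$ is absolute. So the left side of \eqref{EqCond} is at least
\[
dn\,\frac{\frac12\log h-\log C}{(1-\delta)h},
\]
which exceeds $dnR'$ for large $h$.
\end{proof}

\subsection{An upper bound for $B_h$-codes}
\begin{thm}\label{ThmUnique}
As $h\to\infty$, we have $hR_h^*\le\frac12\log\frac{\pi h}2+O(h^{-1/2})$.
\end{thm}

Following Lindstr\"om \cite{Lin72}, we count differences. To force many small differences, we insert a weight into Polyanskiy's convexity argument \cite[Proposition 3.8]{Gu18}.

\begin{proof}
Put $m=\lfloor h/2\rfloor$, $j=\lceil\sqrt m\rceil$ and
\[
p_k=4^{-k}\binom{2k}k=(\pi k)^{-1/2}(1+O(1/k)).
\]
Let $X$ be uniform on a $B_h$-code of size $t$ in $\{\pm1\}^n$, and let $\phi$ be its characteristic function. Padding sums with a fixed codeword shows that the code is also a $B_{2m}$-code. Let $K$ be the mass function of a sum of $2j$ independent uniform vectors in $\{\pm1\}^n$. With further independent copies $X_i'$ of $X$, define
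\[
E_k=\bE K\Big(\sum_{i=1}^k(X_i-X_i')\Big)=\int|\phi(\theta)|^{2k}\prod_{i=1}^n\cos^{2j}\theta_i,
\]
where the integral is the average over $[-\pi,\pi]^n$.

We have $E_0=p_j^n$. The weight is invariant under the $2^n$ sign changes of $\theta$, and the average of $\phi$ over these changes is $\prod_i\cos\theta_i$. So the triangle inequality in the weighted space $L^{2m}$ gives $E_m\ge p_{m+j}^n$.

On the other hand, the event that $X_i=X_l'$ for some $i,l$ contributes at most $m^2t^{-1}E_{m-1}$ to $E_m$. Outside this event, the multisets $A=\{X_i\}$ and $B=\{X_i'\}$ are disjoint, and the difference of their sums determines them. Indeed, if a disjoint pair $A',B'$ gives the same difference, the $B_{2m}$-property shows that the multiset unions $A\uplus B'$ and $A'\uplus B$ are equal. Disjointness then forces $A=A'$ and $B=B'$. Since $K$ has total mass $1$,
\[
E_m\le m^2t^{-1}E_{m-1}+(m!)^2t^{-2m}.
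\]

One of the two terms is at least $E_m/2$. If it is the second, then $t^{2m}\le2(m!)^2/E_m$. If it is the first, H\"older's inequality $E_{m-1}\le E_m^{1-1/m}E_0^{1/m}$ gives $t^m\le(2m^2)^mE_0/E_m$. Letting $n\to\infty$, we obtain
\[
2mR_h^*\le\max\Big\{-\log p_{m+j},\ 2\log\frac{p_j}{p_{m+j}}\Big\}.
\]
The first entry is $\frac12\log(\pi m)+O(m^{-1/2})$, and the second is $\frac12\log m+O(m^{-1/2})$. Since $h/(2m)=1+O(1/h)$, the theorem follows.
\end{proof}

\begin{rmk}
If $X$ is uniform on a $B_h[g]$-code of size $t$, then $H_2(X^{(h)})\ge h\log t-\log(g\,h!)$. So Polyanskiy's theorem gives $hR_h[g]\le\frac12\log(\pi h)+O(1/h)$ for every $g$. The constant $0.088$ in Theorem \ref{ThmList} therefore cannot be raised beyond $\frac12\log2\approx0.347$. We do not know its best value.
\end{rmk}

\end{document}
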